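# A FINITE-BUDGET THEORY OF RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperparameter search runs on a finite budget and returns noisy scores. The limit theorem behind a recent model of it, *the noisy quadratic*, covers neither feature: it concerns one noiseless loss with a nonsingular Hessian, and it gives no error bound. We prove a finite-budget theorem that holds at every noise level. It measures the total variation distance between the best of $k$ scores and the best of $k$ draws from the closest noisy quadratic. Summed over all budgets on a logarithmic scale, this error is at most 14 times the *drift* of the effective number of hyperparameters, plus a start-up term. The key fact is that normal noise cannot increase the drift. For convex polynomial losses on polytopes, the summed error is bounded in terms of the dimension, the degree and the number of facets alone. The conditioning, the location of the optimum and the noise level play no role. We also give a necessary and sufficient condition for the limit theorem to hold uniformly over all noise levels. Counterexamples show that the linear dependence on the drift is optimal, that the sum cannot be replaced by a uniform limit, and that the polynomial bound needs a shape assumption.

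## 1 INTRODUCTION

Comparing two models fairly requires knowing how each responds to tuning. Under random search, that response is the distribution of the best score after $k$ trials. Trials are expensive, so a parametric form for this distribution is valuable.

*An Asymptotic Theory of Random Search for Hyperparameters in Deep Learning* (Anonymous, n.d.; henceforth ATRS) proposes the noisy quadratic as that form. Its formal result, Theorem E.2, treats a thrice differentiable loss with a unique interior minimum and a nonsingular Hessian. Without noise, the ratio of the score's CDF to a quadratic CDF tends to 1 at the optimum. The extension to noisy scores is argued informally, for small noise.

That theorem leaves the empirical success unexplained. It says the effective number of hyperparameters equals the nominal number, yet the fitted values are 1 or 2 in searches over 5 to 8 hyperparameters. If the Hessian has a tiny eigenvalue, the limit arrives only at an enormous budget. Why should the model fit long before then?

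We answer by letting the effective number of hyperparameters depend on the distance from the best score. Apart from a start-up term, the model errs only when this number changes. For a convex polynomial, its total change is bounded whatever the coefficients. Thus the model fits on all but a bounded number of doublings of the budget, even when the limit is far away.

---

**A Finite-Budget Theorem for Random Search**

Let $\varepsilon_k$ be the total variation distance between the best of $k$ scores and the best of $k$ draws from the closest noisy quadratic with the true optimum and the true noise level. The constants below do not depend on the noise level.

**General losses (Theorem A.8).** If the logarithm of the effective number of hyperparameters has total variation $V$ near the optimum, then for all $K\ge2$:
$$\sum_{k\ge K}\frac{\varepsilon_k}{k}\le 14V+\frac{C}{\log K}$$

**Convex polynomials (Theorem A.9).** For every nonconstant convex polynomial of degree $D$, searched uniformly over a polytope in $\mathbb R^d$ with $f$ facets:
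$$\sum_{k\ge 1}\frac{\varepsilon_k}{k}\le C(d,D,f)$$

**The limit (Theorem A.10).** With a fixed exponent, the error tends to 0 uniformly over all noise levels if and only if it tends to 0 without noise.

---

## 2 A FINITE-BUDGET THEORY OF RANDOM SEARCH

This section explains the results for minimization; negating the score gives maximization. Formal statements and proofs are in §A.

### 2.1 Formalizing the Approximation

Random search draws a configuration $\boldsymbol X$ and observes $Y=g(\boldsymbol X)+\sigma Z$, where $Z$ is an independent standard normal. Shift the loss so that the essential infimum of $g(\boldsymbol X)$ is 0, and let $F$ be the CDF of $g(\boldsymbol X)$. We assume throughout that $F(0)=0$, so that exact optima have probability zero.

For a function $G$, write $G^\sigma(y):=\mathbb E[G(y-\sigma Z)]$. The score then has CDF $F^\sigma$. The noisy quadratic $\mathcal Q_{\min}(0,\beta,\gamma,\sigma)$ has CDF $Q_{\beta,\gamma}^\sigma$, where:
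$$Q_{\beta,\gamma}(t):=\min\{1,(t_+/\beta)^{\gamma/2}\}$$

For CDFs $H_1$ and $H_2$, let $\Delta_k(H_1,H_2)$ be the total variation distance between the minima of $k$ independent draws from each. The *error at budget $k$* is:
$$\varepsilon_k(\gamma):=\inf_{\beta>0}\Delta_k(F^\sigma,Q^\sigma_{\beta,\gamma}),\qquad \varepsilon_k:=\inf_{\gamma>0}\varepsilon_k(\gamma)\tag{1}$$
Only $\beta$ and $\gamma$ may depend on the budget.

We aggregate errors by the sum $\sum_k\varepsilon_k/k$, which gives each doubling of the budget about the same weight. If the sum is at most $C$, then at most $2C/\varepsilon$ of the ranges $2^j\le k<2^{j+1}$ have mean error above $\varepsilon$.

### 2.2 The Deterministic Case

Define the *effective number of hyperparameters at level $t$* by:
$$\gamma(t):=\frac{2tF'(t)}{F(t)}\tag{2}$$
For a quadratic distribution, it is constant. For $g=x_1^2+x_2^2/n^2$ on $[-1,1]^2$, it is close to 1 when $n^{-2}\ll t<1$ and equals 2 when $t\le n^{-2}$. The second hyperparameter matters only once the search is close to the optimum.

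Fix a threshold $\theta$ and let $p=F(\theta)$. The *drift* $V$ is the total variation of $\log\gamma(t)$ over $(0,\theta]$. We assume nothing about losses above $\theta$.

At budget $k$, we use the power law tangent to $F$, on log-log axes, at the quantile $1/k$. Its error is controlled by the drift near that quantile. Each piece of drift is near only a few doublings of the budget, so the errors can be summed. Without noise, the result is (Theorem A.4):
$$\sum_{k\ge K}\frac{\varepsilon_k}{k}\le14V+\frac{6}{pK}\tag{3}$$

### 2.3 The Stochastic Case

Noise mixes many levels of the loss into each score. To handle it, we give each score $y$ its own exponent: that of the noisy power law whose logarithmic derivative at $y$ matches the data's. Proposition A.5 shows that this exponent drifts no more than $\gamma(t)$ does. The constant 14 therefore survives at every noise level (Theorem A.8):
$$\sum_{k\ge K}\frac{\varepsilon_k}{k}\le14V+C\left(\frac1K+\frac{\min\{1,\sigma/\theta\}^4}{\log K}\right)\tag{4}$$
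Here $C$ depends only on $p$ and on upper and lower bounds for $\gamma(t)$.

For a convex polynomial, convexity bounds $\gamma(t)$ above and the degree bounds it below. A theorem on volumes of semialgebraic sets limits how often it changes direction. These facts bound the drift independently of the coefficients (Theorem A.9).

For a fixed loss, Theorem A.10 characterizes when the limit theorem holds. It contains Theorem E.2 of ATRS and proves the noisy tail limit claimed there, without requiring small noise. It also covers analytic losses with singular Hessians, curves of optima, or optima on the boundary (Proposition A.11). The limiting exponent need not be the Hessian's rank: $x_1^2+x_2^4$ has rank 1 and $\gamma=3/2$.

## 3 TESTING THE THEORY

Could the conclusions be stronger, or the assumptions weaker? Proposition A.12 tests three possibilities.

**Replacing the sum by a limit.** For $x_1^2+x_2^2/n^2$, the error at budget $k=n$ stays above an absolute constant as $n\to\infty$. So bad budgets can come arbitrarily late, even among strictly convex quadratics.

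**Reducing the dependence on the drift.** If $\gamma(t)$ switches between 1 and 2 at separated levels, each switch adds a constant to the sum. The term $14V$ is thus optimal up to its numerical factor.

**Dropping convexity.** For $Mx_1^2x_2^6-x_2^2$ on $[0,1]^2$, the sum grows at least like $\log M$, even when all four parameters of the noisy quadratic are refitted at each budget. Theorem A.9 allows a weaker condition than convexity, but some condition is needed.

## 4 RELATED WORK

Bergstra & Bengio (2012) attributed the strength of random search to low effective dimension. ATRS and Lourie et al. (2025) turn that idea into the noisy quadratic, which Lourie et al. (2026) apply to small-scale experiments. Weibull limits for noiseless search are classical (de Haan, 1981; Dorea, 1986).

The closest work on noise is Chia & Glynn (2013). They derive limit laws for a smooth loss with a nondegenerate optimum when the noise is reduced by averaging, including the balanced regime where a power law is convolved with a normal. Zhou & Spall (2026) obtain a Weibull limit for a sequential variant under a power-law assumption. Brunel et al. (2021) locate the sample extreme under fixed normal noise. These results do not approximate the law of the best score uniformly over losses and noise levels.

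Letting the exponent depend on the sample size is the *penultimate approximation* of extreme value theory (Fisher & Tippett, 1928; Gomes, 1984), and Equation 2 is a von Mises function. Falk & Marohn (1993) and de Haan & Resnick (1996) turn its rate of convergence into total variation rates for a fixed distribution. Our Proposition A.2 is an estimate of that kind. Proposition A.7 parallels the penultimate rate of Cohen (1982) for normal extremes. Our contribution is the summed bound, its uniformity in the noise, and its uniformity over convex polynomials.

The proof of Proposition A.5 uses the classical idea that averaging diminishes sign changes (Karlin, 1968). Related monotonicity results appear in Matano (1982) and Karp et al. (2024). Power-logarithmic asymptotics for sublevel volumes of a fixed analytic function are well known (Arnold et al., 1988). For families, we rely on Comte et al. (2000) and Nazarov et al. (2003).

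## 5 CONCLUSION

The noisy quadratic describes random search whenever the effective number of hyperparameters is steady. This does not require small noise, a nonsingular Hessian, or a budget large enough to reach the limit. It also shows how a fitted exponent can be smaller than the Hessian's rank.

The theory has limits. Like ATRS, it assumes normal noise of constant variance. The constant for general convex polynomials is not explicit. Finally, a fit at one budget need not extrapolate past the point where another hyperparameter starts to matter.

## REFERENCES

Anonymous. An asymptotic theory of random search for hyperparameters in deep learning. Manuscript, n.d.

V. Arnold, S. Gusein-Zade, and A. Varchenko. *Singularities of Differentiable Maps*, vol. II. Birkhäuser, 1988.

R. Barlow, A. Marshall, and F. Proschan. Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.*, 34, 1963.

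J. Bergstra and Y. Bengio. Random search for hyper-parameter optimization. *JMLR*, 13, 2012.

V.-E. Brunel, J. Klusowski, and D. Yang. Estimation of convex supports from noisy measurements. *Bernoulli*, 27, 2021.

Y. L. Chia and P. Glynn. Limit theorems for simulation-based optimization via random search. *ACM TOMACS*, 23, 2013.

R. Cluckers and D. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.*, 156, 2011.

J. Cohen. The penultimate form of approximation to normal extremes. *Adv. Appl. Probab.*, 14, 1982.

G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 44, 2000.

D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214, 2004.

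L. de Haan. Estimation of the minimum of a function using order statistics. *JASA*, 76, 1981.

L. de Haan and S. Resnick. Second-order regular variation and rates of convergence in extreme-value theory. *Ann. Probab.*, 24, 1996.

C. Dorea. Limiting distribution for random optimization methods. *SIAM J. Control Optim.*, 24, 1986.

M. Falk and F. Marohn. Von Mises conditions revisited. *Ann. Probab.*, 21, 1993.

R. Fisher and L. Tippett. Limiting forms of the frequency distribution of the largest or smallest member of a sample. *Proc. Cambridge Philos. Soc.*, 24, 1928.

M. I. Gomes. Penultimate limiting forms in extreme value theory. *Ann. Inst. Statist. Math.*, 36, 1984.

M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 19, 2018.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

D. Karp, A. Vishnyakova, and Y. Zhang. Unimodality preservation by ratios of functional series and integral transforms. arXiv:2408.01755, 2024.

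N. Lourie, H. He, and K. Cho. Hyperparameter loss surfaces are simple near their optima. *COLM*, 2025.

N. Lourie, K. Cho, K. Ullrich, and S. Lotfi. Small-scale experiments: Are we there yet? arXiv:2608.11859, 2026.

H. Matano. Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *J. Fac. Sci. Univ. Tokyo*, 29, 1982.

F. Nazarov, M. Sodin, and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. *St. Petersburg Math. J.*, 14, 2003. arXiv:math/0108212.

OpenAI. The logarithmic Brunn–Minkowski conjecture. Preprint, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 85, 1994.

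Z. Zhou and J. Spall. Blind random search with noisy measurements: Almost sure convergence and convergence rates. arXiv:2610.33302, 2026.

## A PROOFS & THEOREMS

We work with the half exponent $\lambda(t)=\gamma(t)/2$. The finite-budget theorems use the following hypothesis.

**Condition R.** There are $\theta>0$, $0<a\le b$, and a measurable $\lambda:(0,\theta]\to[a,b]$ such that, with $p=F(\theta)$:
$$F(t)=p\exp\left(\int_\theta^t\lambda(u)\frac{du}{u}\right),\qquad 0<t\le\theta\tag{5}$$

Let $V$ be the total variation of $\log\lambda$. Set $\lambda(t)=\lambda(\theta)$ for $t>\theta$, which leaves $V$ unchanged. Let $\tilde F$ be the right side of Equation 5 for all $t>0$, and 0 for $t\le0$. Then $F=\tilde F$ up to $\theta$, and $F\le\tilde F/p$ everywhere.

Unless stated otherwise, positive constants $c$ and $C$ depend only on $(a,b,p)$ and may change between lines. Constants $C_n$ may also depend on $n$.

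### A.1 THE DETERMINISTIC CASE

An *intensity* is a nondecreasing, right-continuous $A:\mathbb R\to[0,\infty)$ with $A(-\infty)=0$. Let $\Pi[A]$ be the law of the lowest point of a Poisson process with mean measure $dA$, taken to be $+\infty$ if there is no point. Its survival function is $e^{-A}$.

**Proposition A.1.** *(a) For any CDF $H$, the minimum of $k$ draws from $H$ is within $1/k$ of $\Pi[kH]$ in total variation.*

*(b) For intensities $A,B$ and any $y$:*
$$d_{\rm TV}(\Pi[A],\Pi[B])\le e^{-A(y)}+|dA-dB|\big((-\infty,y]\big)$$

*Proof.* (a) Consider the map $u\mapsto H^{-1}(u/k)$, with value $+\infty$ for $u\ge k$. The two laws are its images of the densities $q(u)=(1-u/k)^{k-1}$ on $(0,k)$ and $e^{-u}$ on $(0,\infty)$. Since $e^{-u}\ge q(u)(1-u/k)$ on $(0,k)$, their distance is at most $\int_0^k q(u)(u/k)\,du=1/(k+1)$.

(b) Let the two processes share the points of the common part of $dA$ and $dB$. Their lowest points agree unless the first process has no point in $(-\infty,y]$ or an unshared point falls there. $\square$

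Next we compare two intensities through their logarithmic derivatives. Define:
$$w(x):=\big(1+2|x|(1+2e^x)\big)e^{x-e^x}$$
The probability densities $e^{x-e^x}$ and $e^{2x-e^x}$ have second moments $\Gamma''(1)<2$ and $\Gamma''(2)<1$. By Cauchy–Schwarz:
$$\int w(x)\,dx\le 5+2\sqrt2<8,\qquad\int|x|w(x)\,dx\le8+\sqrt2<10\tag{6}$$

**Proposition A.2.** *Let $A,B$ be continuous intensities that are positive on the same interval, with $\log A$ and $\log B$ locally bi-Lipschitz there. Suppose $A(y_0)=B(y_0)=1$, and let $y_0<y_1\le\infty$ and $\rho=(\log B)'/(\log A)'$. Suppose $|\log\rho(y)|\le\eta(\log A(y))$ for almost all $y<y_1$ in the interval, where $\eta(x)$ is nondecreasing in $|x|$ on each side of 0. Then:*
$$d_{\rm TV}(\Pi[A],\Pi[B])\le e^{-A(y_1)}+\int\eta(x)w(x)\,dx$$

*Proof.* Use the variable $x=\log A(y)$, which has density $e^{x-e^x}$ under $\Pi[A]$ on the region $y<y_1$. Put $u=\log(B/A)=\int_0^x(\rho-1)\,dx'$. The likelihood ratio of $\Pi[B]$ to $\Pi[A]$ is:
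$$\Lambda=\rho\exp\big(u-e^x(e^u-1)\big)$$
The distance equals the expectation of $(1-\Lambda)_+$ under $\Pi[A]$. The region $y\ge y_1$ contributes at most $e^{-A(y_1)}$. Elsewhere, it suffices to show:
$$(1-\Lambda)_+\le\eta(x)\big(1+2|x|(1+2e^x)\big)$$
This is trivial if $\eta(x)\ge1$. Otherwise $|u|\le2|x|\eta(x)$, so it is also trivial if $|u|\ge1$. In the remaining case, $1-\Lambda\le-\log\Lambda\le\eta(x)+|u|+2e^x|u|$. $\square$

**Proposition A.3.** *Let $\psi:\mathbb R\to\mathbb R$ have total variation at most $V<\infty$. Let $\eta_k(x)$ be the supremum of $|\psi(x'-\log k)-\psi(-\log k)|$ over $x'$ between $0$ and $x$, and let $\delta_k=\int\eta_kw$. Then $\sum_{k\ge2}\delta_k/k\le14V$.*

*Proof.* The variation of $\psi$ on $(-\infty,x]$ is nondecreasing in $x$. Its Stieltjes measure $\nu$ has mass at most $V$. We have $\eta_k(x)\le\nu(I_k)$, where $I_k$ is the closed interval with endpoints $-\log k$ and $x-\log k$.

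A given point belongs to $I_k$ only when $\log k$ lies in a fixed interval of length $|x|$. The sum of $1/k$ over such $k\ge2$ is at most $1/2+|x|$. Hence $\sum_{k\ge2}\eta_k(x)/k\le(1/2+|x|)V$. Integrate against $w$ and use Equation 6. $\square$

**Theorem A.4.** *Assume Condition R and $\sigma=0$. For all $k,K\ge2$ and $\gamma\in[2a,2b]$:*
$$\varepsilon_k(\gamma)\le8\log\frac ba+\frac3{pk},\qquad\sum_{k\ge K}\frac{\varepsilon_k}k\le14V+\frac6{pK}$$

*Proof.* Let $\tilde F(y_k)=1/k$. Given $\ell\in[a,b]$, choose $\beta$ so that $W(t)=(t_+/\beta)^\ell$ satisfies $W(y_k)=1/k$. Put $Q=\min\{1,W\}$. Apply Proposition A.1(a) to $F$ and $Q$, and Proposition A.1(b) at $y=\theta$ and $y=\beta$:
$$\Delta_k(F,Q)\le\frac2k+e^{-pk}+e^{-k}+d_{\rm TV}(\Pi[k\tilde F],\Pi[kW])$$
The first three terms total at most $3/(pk)$. For the last, use Proposition A.2 with $y_1=\infty$ and $\rho(y)=\ell/\lambda(y)$.

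The constant $\eta=\log(b/a)$ gives the first claim. For the second, choose $\ell=\lambda(y_k)$ and apply Proposition A.3 to $\psi(x)=\log\lambda(\tilde F^{-1}(e^x))$. Finally, $\sum_{k\ge K}k^{-2}\le2/K$. $\square$

### A.2 THE STOCHASTIC CASE

Let $\sigma>0$. Write $\phi_\sigma$ for the density of $\sigma Z$ and $\Phi$ for the CDF of $Z$.

Call an intensity $G$ *moderate* if it vanishes exactly on $(-\infty,0]$ and $G(vt)\le v^bG(t)/p$ for all $t>0$ and $v\ge1$. Under Condition R, both $F$ and $\tilde F$ are moderate. So are $(t_+/\beta)^\ell$ and its truncation at 1, for $0<\ell\le b$.

Let $\pi_{G,y}$ be the probability law on $(0,\infty)$ with density proportional to $G(t)\phi_\sigma(y-t)$, and let $m_G(y)$ be its mean. Differentiating under the integral gives:
$$(\log G^\sigma)'(y)=\frac{m_G(y)-y}{\sigma^2},\qquad m_G'(y)=\frac{\operatorname{Var}(\pi_{G,y})}{\sigma^2}\tag{7}$$
For $\ell>-1$, put $P_\ell(y)=\int_0^\infty t^\ell\phi_\sigma(y-t)\,dt$ and $r_\ell=P_\ell'/P_\ell$.

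We first show that noise cannot increase the drift.

**Proposition A.5.** *(a) If $0<\ell<\ell'$, then $1<r_{\ell'}/r_\ell\le\ell'/\ell$.*

*(b) Under Condition R, each $y$ has a unique $\lambda_\sigma(y)\in[a,b]$ with $(\log\tilde F^\sigma)'(y)=r_{\lambda_\sigma(y)}(y)$.*

*(c) The total variation of $\log\lambda_\sigma$ is at most $V$.*

*Proof.* (a) Equation 7 and integration by parts give two formulas:
$$r_\ell=\frac{P_{\ell+1}/P_\ell-y}{\sigma^2}=\ell\,\frac{P_{\ell-1}}{P_\ell}$$
By Hölder's inequality, $\log P_\ell$ is strictly convex in $\ell$. The first formula shows that $r_\ell$ strictly increases in $\ell$. The second shows that $r_\ell/\ell$ is positive and decreases.

(b) The ratio $\tilde F(t)/t^a$ is nondecreasing and $\tilde F(t)/t^b$ is nonincreasing. Hence $m_{\tilde F}$ lies between the means for $t_+^a$ and $t_+^b$, and $r_a\le(\log\tilde F^\sigma)'\le r_b$. Use (a) and continuity in $\ell$.

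(c) Assume $V<\infty$. Let $S(\cdot)$ count the strict sign changes of a function or sequence. We claim that for each $\ell>0$:
$$S(\lambda_\sigma-\ell)\le S(\lambda-\ell)\tag{8}$$

Put $R(t)=\tilde F(t)/t^\ell$, so that $R'=R\,(\lambda-\ell)/t$ almost everywhere. Fix an integer $N$ and let $h=2\sigma/\sqrt N$. For $i\in\mathbb Z$, set:
$$u_i=\tilde F(ih),\qquad v_i=(ih)_+^\ell,\qquad R_i=R(h\max\{i,1\}),\qquad e_i=R_{i+1}-R_i$$
Then $u_i=R_iv_i$ and $S(e)\le S(\lambda-\ell)$.

Now replace $u_i$ by $(u_i+u_{i+1})/2$ and $v_i$ by $(v_i+v_{i+1})/2$. The identity $u_i=R_iv_i$ persists if we replace $R_i$ by $R_i+c_ie_i$, where $c_i=v_{i+1}/(v_i+v_{i+1})\in[0,1]$ is computed from the old values and $0/0=0$. The new increments are:
$$(1-c_i)e_i+c_{i+1}e_{i+1}$$
Each nonzero new increment shares its sign with $e_i$ or $e_{i+1}$. An alternating list of new increments therefore gives an alternating list of old ones. The old indices are nondecreasing, and consecutive ones are distinct because the signs differ. So this step does not increase $S(e)$.

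After $N$ steps, $u_i=\mathbb E[\tilde F(h(i+B))]$ with $B\sim\mathrm{Binomial}(N,1/2)$, and similarly for $v_i$. Take $i=\lfloor y/h-N/2\rfloor$ and let $N\to\infty$. By the central limit theorem:
$$R_i\to M(y):=\tilde F^\sigma(y)/P_\ell(y)$$
The expectations converge because both integrands are continuous with polynomial growth, and $h(B-N/2)$ is uniformly subgaussian.

By (a), $M'$ has the sign of $\lambda_\sigma-\ell$. If this sign alternates along $n+1$ points, then $M$ has alternating increments on $n+1$ disjoint intervals. For large $N$ so does the sequence $R_i$, which forces $S(e)\ge n$. This proves Equation 8.

To finish, note that any function $\psi$ on a finite ordered set has total variation $\int_{\mathbb R}S(\psi-z)\,dz$. By Equation 8, the variation of $\log\lambda_\sigma$ along any finite set is at most $\int S(\log\lambda-z)\,dz$. The last integrand is unchanged if we restrict $\lambda$ to a countable dense set containing its discontinuities. Exhaust that set by finite sets. Monotone convergence then bounds the integral by $V$. $\square$

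Next we locate the losses that contribute to a score $y$. Let $s(y)$ be the positive solution of $y=s-\sigma^2/s$. It increases with $y$.

**Proposition A.6.** *If $G$ is moderate, $s=s(y)$ and $n>0$, then:*
$$\frac{G(s)}9\le\frac{G^\sigma(y)}{\Phi(y/\sigma)}\le CG(s),\qquad\int t^n\,d\pi_{G,y}\le C_ns^n,\qquad G^\sigma(y)\ge G(s)\Phi(-\sigma/s)$$

*Proof.* Expanding the square in $\phi_\sigma(y-sv)$ shows that $G^\sigma(y)=\Phi(y/\sigma)\,\mathbb E[G(sU)]$, where $U>0$ has density:
$$q(v)\propto e^{-v}\exp\left(-\frac{s^2(v-1)^2}{2\sigma^2}\right)$$
For $0<x<1$ we have $q(1-x)\le e^2q(1+x)$, so $\mathbb P(U\ge1)\ge1/(1+e^2)\ge1/9$. This gives the first lower bound.

For $v\ge1$ and $x\ge0$ we have $q(v+x)\le e^{-x}q(v)$, so $\mathbb P(U>1+x)\le e^{-x}$. Hence, for $n\ge0$:
$$\mathbb E[U^nG(sU)]\le p^{-1}G(s)\,\mathbb E[\max\{1,U\}^{n+b}]\le C_nG(s)$$
This gives both upper bounds. Lastly, $G^\sigma(y)\ge G(s)\,\mathbb P(y-\sigma Z\ge s)=G(s)\Phi(-\sigma/s)$. $\square$

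When the noise is much larger than $s$, moderate growth alone gives a good fit.

**Proposition A.7.** *Let $F$ be moderate and $k\ge2$. Define $y_k$ by $F^\sigma(y_k)=1/k$, and let $s=s(y_k)$ and $\kappa=\sigma/s$. Then, with $C$ depending only on $(b,p)$:*
$$\varepsilon_k(\gamma)\le\frac2k+\frac C{\kappa^2}\quad(0<\gamma\le2b),\qquad\varepsilon_k\le\frac2k+\frac C{\kappa^4}$$

*Proof.* We may assume $\kappa\ge2$. By Proposition A.6, there is $C_0\ge1$ with $m_G(y)\le C_0s(y)$ for all moderate $G$. Put $y_1=y_k+\sigma^2/(2C_0s)$.

For $y\le y_1$ we have $s(y)\le2s$ and $-y\ge\sigma^2/(4s)$. By Equation 7, $(\log F^\sigma)'\ge1/(4s)$ there. Writing $x=\log(kF^\sigma(y))$, we obtain:
$$|y-y_k|\le4s|x|,\qquad kF^\sigma(y_1)\ge e^{\kappa^2/(8C_0)}\tag{9}$$
In particular, $\exp(-kF^\sigma(y_1))\le C/\kappa^4$.

Fix $\ell>0$. As $\beta$ grows, $Q^\sigma_{\beta,2\ell}(y_k)$ decreases strictly from $\Phi(y_k/\sigma)$, which exceeds $1/k$, to 0. So there is a unique $\beta$, continuous in $\ell$, for which $Q=Q_{\beta,2\ell}$ satisfies $Q^\sigma(y_k)=1/k$. We apply Propositions A.1(a) and A.2 with $A=kF^\sigma$ and $B=kQ^\sigma$. For $y\le y_1$:
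$$|\log\rho|=\left|\log\frac{m_Q-y}{m_F-y}\right|\le\frac{4|m_Q-m_F|}{s\kappa^2}\tag{10}$$
If $\ell\le b$, both means are at most $2C_0s$. Taking $\eta=8C_0/\kappa^2$ proves the first claim.

For the second, we choose $\ell$ so that $m_Q(y_k)=m_F(y_k)$. To see that this is possible, let $\nu(dt)=\phi_\sigma(y_k-t)\,dt$ on $(0,\infty)$. We have $\int(F-Q)\,d\nu=0$ for all $\ell$, and we need $\int t(F-Q)\,d\nu=0$.

- Along a sequence $\ell\to0$, $Q$ tends to a constant on $(0,\infty)$. Since $F$ is nondecreasing and not constant there, $\int t(F-Q)\,d\nu$ has a positive limit.
- Along a sequence $\ell\to\infty$, $Q$ tends almost everywhere to $\mathbf 1\{t>t_0\}$, and the constraint forces $0<t_0<\infty$. The integral equals $\int(t-t_0)(F-Q)\,d\nu$, which has a negative limit.

The intermediate value theorem supplies $\ell$.

This $\ell$ may exceed $b$, so we bound $m_Q$ differently. The density of $\pi_{Q,y}$ is log-concave on $(0,\infty)$. Such a law has variance at most its squared mean (Barlow et al., 1963). Equation 7 gives $0\le m_Q'\le m_Q^2/\sigma^2$, so $(1/m_Q)'\ge-1/\sigma^2$. As $m_Q(y_k)\le C_0s$, it follows that $m_Q\le2C_0s$ for $y\le y_1$.

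Thus $0\le m_Q'\le C/\kappa^2$ for $y\le y_1$. Proposition A.6 gives the same bound for $m_F'$. By Equation 9, $|m_Q-m_F|\le Cs|x|/\kappa^2$. By Equation 10, we can take $\eta(x)=C|x|/\kappa^4$. $\square$

We can now prove the main theorem.

**Theorem A.8.** *Assume Condition R. There is $C=C(a,b,p)$ such that for all $\sigma\ge0$, $k,K\ge2$ and $\gamma\in[2a,2b]$, with $\zeta=\min\{1,\sigma/\theta\}$:*
$$\varepsilon_k(\gamma)\le8\log\frac ba+C\left(\frac1k+\frac{\zeta^4}{\log k}\right),\qquad\sum_{k\ge K}\frac{\varepsilon_k}k\le14V+C\left(\frac1K+\frac{\zeta^4}{\log K}\right)$$

*Proof.* Theorem A.4 covers $\sigma=0$. Errors are at most 1, so we may assume $k$ exceeds a constant depending on $(a,b,p)$.

*Case $\sigma>\theta$.* Use the notation of Proposition A.7. Since $s/\theta>1/\kappa$, Condition R gives $F(s)\ge p\min\{1,1/\kappa\}^b$. Proposition A.6 then yields:
$$1/k\ge p\min\{1,1/\kappa\}^b\,\Phi(-\kappa)$$
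So $\kappa^2\ge c\log k$. Proposition A.7 gives both claims, because $\sum_{k\ge K}1/(k\log^2k)\le C/\log K$.

*Case $0<\sigma\le\theta$.* Define $y_k$ by $\tilde F^\sigma(y_k)=1/k$, and let $s=s(y_k)$. Given $\ell\in[a,b]$, choose $\beta$ so that $W(t)=(t_+/\beta)^\ell$ satisfies $W^\sigma(y_k)=1/k$. Put $Q=\min\{1,W\}$. By Proposition A.1(a), $\Delta_k(F^\sigma,Q^\sigma)$ is at most $2/k$ plus the three distances between consecutive laws in the list:
$$\Pi[kF^\sigma],\quad\Pi[k\tilde F^\sigma],\quad\Pi[kW^\sigma],\quad\Pi[kQ^\sigma]$$

For the middle distance, apply Proposition A.2 with $y_1=\infty$. By Proposition A.5(a,b):
$$|\log\rho(y)|\le|\log\ell-\log\lambda_\sigma(y)|$$
So the distance is at most $8\log(b/a)$ for every $\ell\in[a,b]$. For $\ell=\lambda_\sigma(y_k)$, it is at most the $\delta_k$ of Proposition A.3 with $\psi(x)=\log\lambda_\sigma((\tilde F^\sigma)^{-1}(e^x))$. By Proposition A.5(c), $\sum_{k\ge2}\delta_k/k\le14V$.

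It remains to bound the two outer distances by $C(1/k+\zeta^4/\log^2k)$. We do so in three steps.

*Step 1: truncation.* Let $(G,G_0,\tau)$ be $(\tilde F,F,\theta)$ or $(W,Q,\beta)$. In both cases $G_0=G$ up to $\tau$, and $G_0\le G/p$. Jensen's inequality and Proposition A.6 give, for some $c\le1$:
$$(\log G^\sigma)'(y)\ge r_a(y)=a\frac{P_{a-1}}{P_a}\ge a\frac{P_a}{P_{a+1}}\ge\frac c{s(y)}$$
For $L>1$, define $y'$ by $kG^\sigma(y')=L$. Since $dy/ds\ge1$, integrating the last display gives $s(y')\le L^{1/c}s$. By Fubini's theorem:
$$|dG^\sigma-dG_0^\sigma|\big((-\infty,y']\big)\le\int_\tau^\infty(G+G_0)(t)\,\phi_\sigma(y'-t)\,dt\le\frac{2L}{pk}\,\pi_{G,y'}\big((\tau,\infty)\big)$$
Propositions A.1(b) and A.6, with Markov's inequality, now show:
$$d_{\rm TV}(\Pi[kG^\sigma],\Pi[kG_0^\sigma])\le e^{-L}+C_nL\,(L^{1/c}s/\tau)^n$$
If $s<\tau$, take $L=(\tau/s)^{c/4}$. For $n\ge1$ the bound is then at most $C_n(s/\tau)^{n/2}$. As $n$ is arbitrary, the distance is at most $C_n\min\{1,s/\tau\}^n$ for every $n>0$.

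*Step 2: the size of $s$.* Proposition A.6 gives $1/k\ge\tilde F(s)\Phi(-\sigma/s)$, so one of the two factors is at most $k^{-1/2}$. If it is the first, then $s<\theta$ and $(s/\theta)^{2b}\le1/(p^2k)$. If it is the second, then $\sigma^2/s^2\ge c\log k$, and again $s<\theta$. In either case:
$$(s/\theta)^{\max\{4,2b\}}\le C\left(\frac1k+\frac{\zeta^4}{\log^2k}\right)\tag{11}$$

*Step 3: the size of $\beta$.* Since $W^\sigma(y_k)=\tilde F^\sigma(y_k)$, Proposition A.6 gives:
$$\min\{1,s/\beta\}^b\le W(s)\le C\tilde F(s)\le C(s/\theta)^a$$
By Step 1, both outer distances are therefore at most $C_n(s/\theta)^n$ for every $n$. Equation 11 finishes the proof. $\square$

### A.3 CONVEX POLYNOMIAL LOSSES

We use two published results.

*Polynomial comparison* (Nazarov et al., 2003, §2). Let $\boldsymbol X$ be uniform on a convex body, $g$ a nonconstant polynomial of degree at most $D$, and $T_D$ the Chebyshev polynomial. For $t>0$ and $L\ge1$:
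$$\mathbb P\big(|g(\boldsymbol X)|\ge T_D(2L-1)\,t\big)\le\mathbb P\big(|g(\boldsymbol X)|\ge t\big)^L\tag{12}$$

*Tame integration* (Comte et al., 2000; Cluckers & Miller, 2011, Theorem 1.3). Suppose a globally subanalytic function is integrable in some of its variables for every value of the others. Then its integral is a polynomial in globally subanalytic functions and their logarithms. In particular, it is definable in $\mathbb R_{\rm an,exp}$, which is o-minimal (van den Dries & Miller, 1994).

The shape assumption below is the weak quasi-convexity of Hardt et al. (2018). Every convex loss satisfies it with $\xi=1$.

**Theorem A.9.** *Let $\boldsymbol X$ be uniform on a full-dimensional convex polytope $\mathbb X\subset\mathbb R^d$ with at most $f$ facets. Let $g$ be a nonconstant polynomial of degree at most $D$ with $\min_{\mathbb X}g=g(\boldsymbol x_*)=0$. Suppose that for some $\xi>0$:*
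$$\langle\nabla g(\boldsymbol x),\boldsymbol x-\boldsymbol x_*\rangle\ge\xi\, g(\boldsymbol x)\quad\text{for all }\boldsymbol x\in\mathbb X$$
*Then $\sum_{k\ge1}\varepsilon_k/k\le C(d,D,f,\xi)$ for every $\sigma\ge0$.*

*Proof.* Level sets of $g$ are null, so $F$ is continuous. Choose $\theta$ with $F(\theta)=1/2$.

Integrating the hypothesis along a segment gives $g(\boldsymbol x_*+v(\boldsymbol x-\boldsymbol x_*))\le v^\xi g(\boldsymbol x)$ for $0<v\le1$. Hence $F(v^\xi t)\ge v^dF(t)$. So $F$ is locally Lipschitz on $(0,\infty)$, and $tF'/F\le b:=d/\xi$ almost everywhere.

Equation 12 is an equality at $L=1$. Differentiate it there, using $T_D'(1)=D^2$. For almost all $t\le\theta$:
$$2D^2\,tF'(t)\ge-(1-F(t))\log(1-F(t))\ge F(t)/2$$
So $tF'/F\ge a:=1/(4D^2)$.

The sets $\{\boldsymbol x\in\mathbb X:g(\boldsymbol x)\le t\}$ form a semialgebraic family of bounded sets. Its parameters are $t$ and the coefficients of $g$ and of the $f$ inequalities defining $\mathbb X$. By tame integration, $F(t)$ is definable jointly in these parameters. A definable, locally Lipschitz function has a left derivative everywhere. So $\lambda(t)=tF'_-(t)/F(t)$ is also jointly definable, and it takes values in $[a,b]$ on $(0,\theta]$.

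Apply the monotonicity theorem with its uniform bound in families (van den Dries, 1998, Chapter 3). It splits $(0,\theta]$ into at most $N=N(d,D,f)$ points and intervals, with $\lambda$ monotone on each. Thus $V\le2N\log(b/a)$. Theorem A.8 with $K=2$, together with $\varepsilon_1\le1$, completes the proof. $\square$

In one case the drift bound is explicit. Let $g$ be a nonzero positive semidefinite quadratic form, and let $\mathbb X$ be symmetric about the origin. Then $\xi=D=2$, so $1/16\le\lambda\le d/2$. The *(B)-property* implies that $\log F(e^x)$ is concave in $x$. It makes $\lambda$ monotone, so $V\le\log(8d)$. Cordero-Erausquin et al. (2004) prove this property in the unconditional case, which includes diagonal forms on boxes. A recent preprint establishes it in general (OpenAI, 2026). None of our theorems depends on this remark.

### A.4 THE LIMIT THEOREM

**Theorem A.10.** *For $\gamma>0$, the following are equivalent:*

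1. *$\varepsilon_k(\gamma)\to0$ when $\sigma=0$.*
2. *As $s\downarrow0$, the measure with distribution function $t\mapsto F(st)/F(s)$ converges to the one with distribution function $t_+^{\gamma/2}$, in total variation on every bounded interval.*
3. *$\sup_{\sigma\ge0}\varepsilon_k(\gamma)\to0$.*

*Furthermore, suppose $F(t)/Q(t)\to1$ as $t\downarrow0$ for a fixed $Q=Q_{\beta,\gamma}$. Then for every $\sigma_0<\infty$, $F^\sigma(y)/Q^\sigma(y)\to1$ as $Q^\sigma(y)\downarrow0$, uniformly over $0\le\sigma\le\sigma_0$.*

*Proof.* Write $\ell=\gamma/2$. Clearly 3 implies 1.

*1 implies 2.* Choose $\beta_k$ with $\Delta_k(F,Q_{\beta_k,\gamma})\to0$, and put $s_k=\beta_kk^{-1/\ell}$. By Proposition A.1, the best score divided by $s_k$ converges in total variation to the law with survival function $e^{-t^\ell}$. Hence $kF(s_kt)\to t^\ell$ locally uniformly.

The best score has a density with respect to $k\,dF$ lying between $(1-F(y))^{k-1}$ and $(1-F(y-))^{k-1}$. At $y=s_kt$, this density tends to $e^{-t^\ell}$ locally uniformly. Dividing by it shows that $k\,dF(s_kt)\to d(t^\ell)$ in total variation on bounded intervals.

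Given $s\downarrow0$, take $k=\lceil1/F(s)\rceil$. Then $kF(s)\to1$, which forces $s/s_k\to1$. Statement 2 follows.

*2 implies 3.* The ratio $F(2t)/F(t)$ is bounded on $(0,\infty)$, so $F$ is moderate for some $p$ and some $b\ge\ell$. Take any sequence of noise levels $\sigma=\sigma_k$. If $\sigma>0$, define $s$ and $\kappa$ as in Proposition A.7. If $\sigma=0$, let $s=F^{-1}(1/k)$ and $\kappa=0$.

By passing to subsequences, we may assume that $\kappa\to\infty$ or that $\kappa$ is bounded. Proposition A.7 settles the first case.

In the second case, $kF(s)$ stays between two positive constants. This follows from Proposition A.6, or from moderate growth when $\sigma=0$. In particular, $s\to0$. Take $Q(t)=\min\{1,F(s)(t_+/s)^\ell\}$ and fix $1\le L<R$. Apply Proposition A.1 at $y=Ls$, using $F^\sigma(Ls)\ge F(Ls)/2$, and split the losses at $Rs$:
$$\Delta_k(F^\sigma,Q^\sigma)\le\frac2k+e^{-kF(Ls)/2}+k|dF-dQ|\big((0,Rs]\big)+k\,\mathbb E\big[(F+Q)(s(L-\kappa Z));\,L-\kappa Z>R\big]$$
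By statement 2, the second term is eventually at most $e^{-cL^\ell}$, and the third tends to 0. By moderate growth, the fourth is at most $C\,\mathbb E[(L+\kappa|Z|)^b;\,L+\kappa|Z|>R]$. Here $c$ and $C$ do not depend on $k$, $L$ or $R$. Let $k\to\infty$, then $R\to\infty$, then $L\to\infty$.

*The last claim.* For $\sigma=0$ it is the hypothesis, so let $\sigma>0$. Given $\eta>0$, choose $\tau$ with $|F-Q|\le\eta Q$ on $(0,\tau]$. Beyond $\tau$ we have $|F-Q|\le Q/Q(\tau)$. Proposition A.6 and Markov's inequality give:
$$\left|\frac{F^\sigma(y)}{Q^\sigma(y)}-1\right|\le\eta+\frac{Cs(y)}{\tau Q(\tau)}$$
Since $Q^\sigma(y)\ge Q(s(y))\,\Phi(-\sigma_0/s(y))$, we have $s(y)\to0$ uniformly as $Q^\sigma(y)\to0$. $\square$

**Proposition A.11.** *Statement 2 of Theorem A.10 holds in each of these cases:*

*(a) The loss is continuous on a compact search space and has a unique minimizer $\boldsymbol x_*$, which is interior. Near $\boldsymbol x_*$, the loss is $C^2$ and the search density $\mu$ is continuous and positive. The Hessian $H$ at $\boldsymbol x_*$ is nonsingular. Here $\gamma=d$, and $F(t)/Q_{\beta,d}(t)\to1$ for some $\beta$.*

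*(b) The loss and the search density are globally subanalytic; for example, they are restrictions of analytic functions to a compact polytope. Here $\gamma$ is rational, and also $\sup_{\sigma\ge0}\sum_k\varepsilon_k/k<\infty$.*

*Proof.* It suffices to show that $F$ is $C^1$ on some $(0,\theta]$ with $tF'(t)/F(t)\to\gamma/2$. The distribution functions and densities in statement 2 then converge pointwise, and Scheffé's lemma applies.

(a) By compactness, the sublevel sets shrink to $\boldsymbol x_*$. Uniformly over unit vectors $\boldsymbol u$, we have $\partial_rg(\boldsymbol x_*+r\boldsymbol u)\sim r\,\boldsymbol u^TH\boldsymbol u$ as $r\to0$. So for small $t$, the sublevel set is $\{r\le R(t,\boldsymbol u)\}$ in polar coordinates. Uniformly in $\boldsymbol u$, we have $R\sim(2t/\boldsymbol u^TH\boldsymbol u)^{1/2}$ and $\partial_tR\sim R/(2t)$. Therefore, for some $\omega>0$:
$$F'(t)=\int_{S^{d-1}}\mu(\boldsymbol x_*+R\boldsymbol u)\,R^{d-1}\,\partial_tR\,d\boldsymbol u\sim\omega\, t^{d/2-1}$$
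Both claims follow by integration.

(b) By tame integration and Puiseux's theorem, $F(t)$ is a finite sum $\sum_jA_j(t)(\log t)^j$ for small $t$. Each $A_j$ is a convergent Laurent series in a root of $t$, with finitely many negative powers. Let the leading term be $\omega t^\ell|\log t|^j$. Then $\ell$ is rational, and $\ell>0$ because $F(0+)=0$. Termwise differentiation gives $tF'/F\to\ell$. By o-minimality, $tF'/F$ is monotone near 0. So Condition R holds with $V<\infty$, and Theorem A.8 bounds the sum. $\square$

Part (a) recovers Theorem E.2 of ATRS, whose proof also uses $\mu(\boldsymbol x_*)>0$. The last claim of Theorem A.10 extends its conclusion to every fixed noise level.

### A.5 COUNTEREXAMPLES

**Proposition A.12.** *There is an absolute constant $c>0$ such that the following hold for uniform search with $\sigma=0$.*

*(a) For $g=x_1^2+x_2^2/n^2$ on $[-1,1]^2$, we have $\varepsilon_n\ge c$ for all large integers $n$.*

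*(b) For all $n$ and $K$, some loss on $[0,1]$ satisfies Condition R with $(a,b,p)=(1/2,1,1)$ and $V=n\log2$, and has $\sum_{k\ge K}\varepsilon_k/k\ge cV$.*

*(c) For $g=1+Mx_1^2x_2^6-x_2^2$ on $[0,1]^2$, we have $\sum_k\varepsilon_k/k\ge c\log M$ for all large $M$. This remains true if Equation 1 minimizes over all four parameters of $\mathcal Q_{\min}(\alpha,\beta,\gamma,\sigma)$.*

*Proof.* Given three points, define $J(H)=\log H(y_1)-2\log H(y_2)+\log H(y_3)$. For any CDF $H$:
$$|(1-F(y_i))^k-(1-H(y_i))^k|\le\Delta_k(F,H)$$
Suppose the values $kF(y_i)$ stay in a fixed compact subset of $(0,\infty)$. If $k\to\infty$ and $\Delta_k(F,H)\to0$, then $H(y_i)/F(y_i)\to1$. So eventually $0<H(y_i)<1$, and $J(F)-J(H)\to0$. A fixed gap in $J$ thus gives a fixed lower bound on $\Delta_k$ for all large $k$.

If the points are in geometric progression and $Q_{\beta,\gamma}(y_3)<1$, then $J(Q_{\beta,\gamma})=0$. We use this in (a) and (b).

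(a) For $t\le n^2$, we have $nF(t/n^2)=\int_0^1\sqrt{(t-x^2)_+}\,dx$. At $t=1/4$, $1$ and $4$, this is $\pi/16$, $\pi/4$ and a number in $[1,2]$. So $J(F)\le\log(2/\pi)<0$.

(b) Take $\theta=1$, and let $\lambda$ switch between $1/2$ and $1$ at the points $t_j=4^{-j}t_0$, $1\le j\le n$. Define $F$ by Equation 5 and let $g=F^{-1}$. At the points $(t_j/2,t_j,2t_j)$, we have $|J(F)|=(\log2)/2$.

If $t_0$ is small, $\varepsilon_k$ is therefore bounded below whenever $kF(t_j)\in[1,2)$. These $n$ ranges of $k$ are disjoint, because $F(t_j)\ge2F(t_{j+1})$. For small $t_0$, each lies beyond $K$ and has $\sum1/k\ge1/2$.

(c) If $Mu^2\ge1$ and $u\downarrow0$, then:
$$F(1-u^2)=\int_u^1\frac{\sqrt{x^2-u^2}}{Mx^3}\,dx=\frac1{Mu}\int_1^{1/u}\frac{\sqrt{v^2-1}}{v^3}\,dv=\frac{\pi/4+o(1)}{Mu}$$
For $M^{2/3}\le k\le M^{3/4}$, take the equally spaced points $y_i=1-(4-i)(k/M)^2$. Uniformly over these $k$, we have $kF(y_i)\to(\pi/4)(4-i)^{-1/2}$. So $J(F)\to\log(2/\sqrt3)>0$.

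Every quadratic CDF is log-concave, and convolution with a normal density preserves log-concavity (Prékopa, 1973). Hence every noisy quadratic CDF that is positive at these points has $J\le0$. The error is thus bounded below throughout this range of $k$, on which $\sum1/k\sim(\log M)/12$. $\square$
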